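\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ralg}{\RR_{\mathrm{alg}}}
\newcommand{\SEP}{\mathcal{SEP}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hol}{Hol}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The retracts of the separable cones are, up to isomorphism, the proper semialgebraic cones defined over $\QQ$}
\author{Claude}
\date{Autonomous unpublished manuscript}

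\begin{document}
\maketitle

\begin{abstract}
Let $\SEP(n,m)$ be the cone of unnormalized separable states on $\CC^n\otimes\CC^m$. Fawzi proved that it has no semidefinite representation when $n+m>5$. We determine how complicated this cone becomes as $n$ and $m$ grow by finding all of its retracts, that is, its images under idempotent linear maps that preserve separability (but not necessarily the trace). A proper cone is a retract of some $\SEP(n,m)$ if and only if it is linearly isomorphic to a semialgebraic cone defined over $\QQ$. Hence a property that passes to retracts, and fails for one such cone, fails for the separable cone whenever both dimensions are large. The arithmetic condition comes from a rigidity theorem: a proper semialgebraic cone has only finitely many retracts up to isomorphism. The same classification holds for the cones of positive maps and of nonnegative quartic forms.
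\end{abstract}

\section{Introduction}

A bipartite quantum state is unentangled when it belongs to the \emph{separable cone}
\[
\SEP(n,m)=\conv\left\{uu^\dagger\otimes vv^\dagger : u\in\CC^n,\ v\in\CC^m\right\}
\]
in the real space of Hermitian $nm\times nm$ matrices. This cone is \emph{proper}: it is closed, convex, contains no line and has nonempty interior. It is also \emph{$\QQ$-semialgebraic}, meaning that it is described by a finite boolean combination of polynomial inequalities with rational coefficients. This paper shows that the separable cones contain, in a strong sense, every cone with these two properties.

\paragraph{Semidefinite representations}
Helton and Nie \cite{HN} conjectured that every convex semialgebraic set is a linear image of a spectrahedron. Scheiderer \cite{Sch} found the first counterexamples, and Fawzi \cite{Faw} showed that $\SEP(n,m)$, with $n,m\ge2$, is one exactly when $n+m>5$. The copositive cones of order at least five are further counterexamples \cite{BKT}, and lower bounds for approximate representations of separable states are given in \cite{HNW,GHR}. Fawzi's theorem says that one particular defect of convex semialgebraic sets occurs for separable states. We ask whether all defects do.

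\paragraph{Retracts}
Let $C\subset V$ and $S\subset W$ be proper cones in finite-dimensional real vector spaces. We call $C$ a \emph{retract} of $S$ if there are linear maps $\iota:V\to W$ and $\pi:W\to V$ with
\begin{equation}\label{eq:retract}
\iota(C)\subset S,\qquad \pi(S)\subset C,\qquad \pi\circ\iota=\mathrm{id}_V .
\end{equation}
Equivalently, $C$ is isomorphic to $P(S)$ for a linear map $P$ with $P^2=P$ and $P(S)\subset S$. A retract is both a linear section and a linear image of $S$, so it inherits semidefinite representations. The relation \eqref{eq:retract} also survives duality and the minimal and maximal tensor products. For this reason it is used to compare entanglement in different cones \cite{ALP,AM}.

Being a retract is much more restrictive than being a section and an image. Every proper polyhedral cone is a section and an image of a positive semidefinite cone. By a theorem of Effros and St{\o}rmer \cite{ES}, however, a retract of a positive semidefinite cone is the cone of squares of a Euclidean Jordan algebra (see also M\"uller and Garner \cite{MG}). This excludes even the cone over a square. For the separable cone, the familiar retracts come from averaging over a group of local unitaries \cite{VW}. We know of no earlier description of its retracts in general.

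\paragraph{Contributions}
We prove the following classification.

\begin{theorem}\label{thm:main}
For a proper cone $C$ the following are equivalent.
\begin{itemize}
\item[(a)] $C$ is a retract of $\SEP(n,m)$ for some $n,m$.
\item[(b)] $C$ is a retract of the cone of positive maps $\CC^{n\times n}\to\CC^{m\times m}$ for some $n,m$.
\item[(c)] $C$ is a retract of the cone of nonnegative quartic forms on $\RR^n$ for some $n$.
\item[(d)] $C$ is linearly isomorphic to a $\QQ$-semialgebraic cone.
\end{itemize}
\end{theorem}

\begin{remark}
We record some consequences and limits of Theorem \ref{thm:main}.
\begin{itemize}
\item Suppose a property of cones passes to retracts and fails for one proper $\QQ$-semialgebraic cone. Then it fails for $\SEP(n,m)$ whenever $n$ and $m$ are both large. (Compression to coordinate subspaces makes each separable cone a retract of all larger ones.) For semidefinite representability and Scheiderer's examples, this is Fawzi's theorem in large dimension. We do not recover his threshold $n+m>5$.
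\item Every cone of positive maps is a retract of a separable cone, and every separable cone is a retract of a cone of positive maps. The cones of fully separable multipartite states, of states of bounded Schmidt number, of copositive matrices, and of nonnegative forms of any even degree are also retracts of bipartite separable cones.
\item The field $\QQ$ in (d) cannot be replaced by $\RR$. For $\lambda>3$ let $C_\lambda\subset\RR^3$ be generated by the five vectors $(1,s,s^2)$ with $s\in\{0,1,2,3,\lambda\}$. Then
\[
C_\lambda\text{ is a retract of some }\SEP(n,m)\iff \lambda\text{ is an algebraic number.}
\]
Indeed, $C_\lambda$ is $\QQ$-semialgebraic for algebraic $\lambda$. Conversely, the extreme rays of a $\QQ$-semialgebraic proper polyhedral cone are spanned by algebraic vectors (Section \ref{sec:sa}). The cross-ratio of the four planes joining one ray to the other four is then algebraic. This number is invariant under linear isomorphisms, and for the ray $s=0$ of $C_\lambda$ it is the cross-ratio of $1,2,3,\lambda$.
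\item The theorem concerns cones. We do not claim that the idempotent $\iota\pi$ preserves the trace, and we give no bound on $n$.
\end{itemize}
\end{remark}

\paragraph{Main technical results}
The necessity of (d) is a general fact about semialgebraic cones.

\begin{theorem}[Rigidity]\label{thm:rigid}
A proper semialgebraic cone $S$ has finitely many retracts up to linear isomorphism. If $S$ is $\QQ$-semialgebraic, each of them is isomorphic to a $\QQ$-semialgebraic cone.
\end{theorem}

In particular no single pair $(n,m)$ works for all the cones $C_\lambda$ with $\lambda$ rational. The sufficiency of (d) rests on a statement about moments.

\begin{theorem}[Realization]\label{thm:real}
Let $K\subset[-1,1]^d$, $d\ge1$, be a nonempty compact $\QQ$-semialgebraic set. There exist an integer $N$, a polynomial map $q$ on $\RR^N$ of degree at most two, a polynomial map $F:\RR^N\to\RR^d$ of degree at most four, and probability measures $(\mu_x)_{x\in K}$ on $\RR^N$, such that:
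\begin{itemize}
\item[(i)] one component of $q(y)$ is $|y|^2$ minus a constant;
\item[(ii)] $\dist(F(y),K)=O(|q(y)|^2)$ on every bounded subset of $\RR^N$;
\item[(iii)] $\mu_x$ is supported on $\{y: q(y)=0,\ F(y)=x\}$;
\item[(iv)] every moment of $\mu_x$ of degree at most four is an affine function of $x$.
\end{itemize}
\end{theorem}

Property (iv) gives the map $\iota$. Property (ii) gives $\pi$, and the exponent two is essential there, because $|q|^2$ is a quartic that can absorb the error. The difficulty is to have both. The point $y$ must carry a certificate that $x\in K$, together with multipliers that correct first-order errors in the certificate. These data depend nonlinearly on $x$, so the low moments must not reveal them.

\paragraph{Overview of proof}
\begin{itemize}
\item For Theorem \ref{thm:rigid}, we move along a path of idempotents and compose many of them. In the limit this gives an isomorphism between the retracts at the two ends.
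\item For Theorem \ref{thm:real}, the vector $y$ assigns a unit quaternion to each edge of a graph. The certificate is stored in products along long cycles. After a random change of gauge, the moments of degree at most four see only the traces of cycles of length three and four.
\item The main step is Proposition \ref{prop:key}. It expresses the first-order error in any rational polynomial relation between traces through short cycles whose traces carry no information about $x$.
\end{itemize}

\paragraph{Origin of the ideas}
Transport along a path of projections is due to Kato \cite{Kat}. Connections on graphs and the traces of their cycles come from lattice gauge theory \cite{Wil}. Random gauges hide a computation in Kilian's randomization of group products \cite{Kil}, and the same effect makes the ground states of Kitaev's models locally indistinguishable \cite{Kit}. The encoding of polynomial equations by group relations is in the spirit of the universality theorems of Mn\"ev \cite{Mne} and of Kapovich and Millson \cite{KM}. The shape of Theorem \ref{thm:main}, with rigidity in one direction and a construction in the other, is that of Belyi's theorem \cite{Bel}. We prove the versions of these ideas that we need.

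\paragraph{Organization}
Section \ref{sec:prelim} contains background and a Newton-type description of compact semialgebraic sets. Section \ref{sec:rigid} proves Theorem \ref{thm:rigid}. Section \ref{sec:net} develops the constructions on graphs. Sections \ref{sec:real} and \ref{sec:main} prove Theorems \ref{thm:real} and \ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quaternions and connections}

Let $\HH\simeq\RR^4$ be the quaternions and $G\simeq\mathrm{SU}(2)$ the group of unit quaternions. Put $\tr g=2\Re g$ for $g\in\HH$. Then $\tr(gh)=\tr(hg)$, and the Euclidean inner product is $\frac12\tr(g\bar h)$. Two elements of $G$ are conjugate exactly when their traces agree, and every element of $G$ has a square root in $G$. For $g,h\in G$ we have
\begin{equation}\label{eq:quat}
g+g^{-1}=\tr g,\qquad \tr g\,\tr h=\tr(gh)+\tr(gh^{-1}),\qquad \tr(g-1)=-|g-1|^2 .
\end{equation}

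A \emph{connection} $U$ on a finite simple graph assigns an element $U_{ab}\in G$ to each oriented edge $ab$, with $U_{ba}=U_{ab}^{-1}$. The \emph{holonomy} of a walk $\gamma=(a_0,\dots,a_L)$ is
\[
\Hol_\gamma(U)=U_{a_0a_1}U_{a_1a_2}\cdots U_{a_{L-1}a_L}.
\]
For a cycle $c$, the number $\tau_c(U)=\tr\Hol_c(U)$ does not depend on the starting point or the direction. A cycle is \emph{short} if its length is three or four. A \emph{gauge transformation} is a choice of $R_a\in G$ for each vertex $a$. It replaces $U_{ab}$ by $R_aU_{ab}R_b^{-1}$, and so it conjugates the holonomy of each closed walk.

\begin{proposition}\label{prop:hide}
Let $f$ be a monomial of degree at most four in the real coordinates of the edge variables. Let $\bar f(U)$ be its expectation after applying to $U$ a gauge transformation with independent Haar distributed $R_a$. Then $\bar f$ is a constant, or a constant multiple of $\tau_c$ for a short cycle $c$.
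\end{proposition}
\begin{proof}
The function $\bar f$ is gauge invariant and depends only on the set $E_f$ of edges that occur in $f$. A connection can be made trivial on any given forest by a gauge transformation. So $\bar f$ is constant if $E_f$ is a forest.

Otherwise $E_f$ contains exactly one cycle $c$, since two distinct cycles of a simple graph use at least five edges. This cycle is short, and $f$ has degree exactly one in some edge $e$ of $c$. Make $U$ trivial on the forest $E_f\setminus\{e\}$. The value $g$ on $e$ then has trace $\tau_c(U)$, and $\bar f(U)=\ell(g)$ for a linear functional $\ell$ on $\HH$ that depends only on $f$. Constant gauge transformations show that $\ell$ is invariant under conjugation. Hence $\ell$ is a multiple of $\tr$.
\end{proof}

\subsection{Semialgebraic sets}\label{sec:sa}

Let $\Ralg$ be the field of real algebraic numbers. We use the following standard facts \cite[Chapters 2 and 5]{BCR}.
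\begin{itemize}
\item A set defined by a first-order formula over the ordered field $\RR$, with coefficients in $\Ralg$, is $\QQ$-semialgebraic. The points with coordinates in $\Ralg$ are dense in it. In particular, if it is finite then all its points are algebraic.
\item A semialgebraic set has finitely many connected components. Two points of one component are joined in it by a continuous semialgebraic path. The coordinates of such a path are piecewise monotone, so its length is finite.
\item A closed $\QQ$-semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_l\ge0\}$, where the $g_j$ are polynomials over $\Ralg$ \cite[Theorem 2.7.2]{BCR}.
\end{itemize}
We also use resolution of singularities \cite{Hir}: a reduced affine scheme of finite type over a field of characteristic zero receives a projective morphism from a smooth scheme that is an isomorphism over its smooth locus.

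\begin{proposition}\label{prop:newton}
Let $K\subset\RR^d$ be nonempty, compact and $\QQ$-semialgebraic. There are polynomial maps $H:\RR^k\to\RR^l$ and $\phi:\RR^k\to\RR^d$ with rational coefficients such that:
\begin{itemize}
\item[(i)] for each $x\in K$ there is $z(x)\in[-1,1]^k$ with $H(z(x))=0$ and $\phi(z(x))=x$;
\item[(ii)] $\dist(\phi(z),K)=O(|H(z)|^2)$ on every bounded subset of $\RR^k$.
\end{itemize}
\end{proposition}
\begin{proof}
We first find a polynomial map $h$ on some $\RR^j$ whose real zero set $Z$ has the following properties.
\begin{itemize}
\item[($*$)] Near each of its points, $Z$ is a manifold with tangent space $\ker Dh$. The projection to the first $d$ coordinates maps $Z$ into $K$, and maps a compact subset $Z_0\subset Z$ onto $K$.
\end{itemize}

Write $K$ as a union of sets $\{g_1\ge0,\dots,g_l\ge0\}$, and replace each inequality by an equation $g_i(x)=s_i^2$. The disjoint union of the resulting varieties is an affine variety $Y$ over $\Ralg$. Its set of real points is compact and maps onto $K$. Take the disjoint union of a resolution of $Y$, a resolution of its singular locus, and so on. This is a smooth scheme $Y'$, projective over $Y$, and $Y'(\RR)\to Y(\RR)$ is onto. The compact set $Y'(\RR)$ is a finite union of compact sets, each contained in an affine chart. Embed the disjoint union of these charts as a closed subscheme of an affine space, using $x$ as the first $d$ coordinates. Generators $h$ of its ideal satisfy ($*$) by the Jacobian criterion.

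The coefficients of $h$ lie in $\QQ[\theta]$ for some $\theta\in\Ralg$. Let $m$ be the minimal polynomial of $\theta$, and choose rationals $a<\theta<b$ such that $m$ has no other root in $[a,b]$. Replace $\theta$ by a new variable $s$, introduce a variable $u$, and append the polynomials $m(s)$ and $(s-a)(b-s)-u^2$. The new zero set is $Z\times\{\theta\}\times\{\pm u_0\}$ with $u_0>0$. Property ($*$) persists because $m'(\theta)\neq0$ and $u_0\ne0$. So we may assume that $h$ has rational coefficients.

By ($*$), $Z$ is locally the zero set of some components of $h$ with independent differentials. Compactness then gives
\begin{equation}\label{eq:errorbound}
\dist(\zeta,Z)=O(|h(\zeta)|)\quad\text{on bounded sets.}
\end{equation}
Let $z=(\zeta,M)$, where $M$ is a matrix of new variables, and put
\[
H(z)=\bigl(h(\zeta),\ Dh(\zeta)-Dh(\zeta)\,M\,Dh(\zeta)\bigr).
\]
Let $\phi(z)$ consist of the first $d$ coordinates of the Newton step $\zeta-Mh(\zeta)$. The rank of $Dh$ is locally constant on $Z$, so its Moore--Penrose inverse is bounded on $Z_0$. Taking this inverse for $M$ gives (i), after a rational rescaling of $z$.

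For (ii), let $\eta=|H(z)|$. By \eqref{eq:errorbound} there is $\zeta_0\in Z$ with $|\zeta-\zeta_0|=O(\eta)$, and then $h(\zeta)=Dh(\zeta)(\zeta-\zeta_0)+O(\eta^2)$. With $Dh=Dh(\zeta)$ we get
\[
h(\zeta-Mh(\zeta))=h(\zeta)-Dh\,M\,h(\zeta)+O(\eta^2)=(Dh-Dh\,M\,Dh)(\zeta-\zeta_0)+O(\eta^2)=O(\eta^2).
\]
A second use of \eqref{eq:errorbound} proves (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:rigid}}\label{sec:rigid}

Consider the semialgebraic set of linear maps
\[
\mathcal I=\{P: P^2=P,\ P(S)\subset S\}.
\]
Up to isomorphism, the retracts of $S$ are the cones $P(S)=S\cap\ran P$ with $P\in\mathcal I$. We show that two elements $P,P'$ of the same connected component of $\mathcal I$ give isomorphic cones.

Join $P$ to $P'$ by a path in $\mathcal I$ of finite length $L$ in the operator norm. For each $N$ choose points $P=P_0,P_1,\dots,P_N=P'$ on it with $\|P_j-P_{j-1}\|\le L/N$, and set
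\[
A_N=P_N\cdots P_1P_0,\qquad B_N=P_0P_1\cdots P_N .
\]
Both maps send $S$ into $S$. If $y\in\ran P_j$ then $P_{j\pm1}y=y+(P_{j\pm1}-P_j)y$, which has norm at most $(1+L/N)|y|$. So all products of consecutive $P_j$, in increasing or in decreasing order, are bounded independently of $N$. Since the $P_j$ are idempotent,
\[
P_{j-1}P_jP_{j-1}=P_{j-1}-P_{j-1}(P_j-P_{j-1})^2P_{j-1}=P_{j-1}+O(N^{-2}).
\]
Apply this for $j=N,N-1,\dots,1$ in the middle of the product $B_NA_N$. We obtain $B_NA_N=P+O(1/N)$, and by symmetry $A_NB_N=P'+O(1/N)$.

Let $(A,B)$ be a limit point of $(A_N,B_N)$. Then $BA=P$ and $AB=P'$. As $S$ is closed, $A$ maps $S$ into $S\cap\ran P'$ and $B$ maps $S$ into $S\cap\ran P$. So $A$ and $B$ restrict to mutually inverse isomorphisms between $P(S)$ and $P'(S)$. The set $\mathcal I$ has finitely many components, which proves the first claim.

If $S$ is $\QQ$-semialgebraic then so is $\mathcal I$. Each component is open in $\mathcal I$, and therefore contains a matrix $P$ with algebraic entries. In an algebraic basis of $\ran P$, the cone $P(S)$ is $\QQ$-semialgebraic. \qed

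\section{Networks}\label{sec:net}

Fix a set $K\subset\RR^d$. A \emph{network} consists of:
\begin{itemize}
\item a finite connected simple graph $\Gamma$ with at least one edge, and a base vertex $o$;
\item \emph{reference connections} $(U^x)_{x\in K}$ on $\Gamma$, such that $\tau_c(U^x)$ is an affine function of $x$ for every short cycle $c$;
\item a set of short cycles called \emph{checks}, each with a sign $\sigma_c=\pm1$, such that $\Hol_c(U^x)=\sigma_c$ for all $x$.
\end{itemize}
No regularity of $x\mapsto U^x$ is required. The \emph{defect} of an arbitrary connection $U$ on $\Gamma$ is
\[
\delta=\delta(U)=\sum_{c\text{ a check}}|\Hol_c(U)-\sigma_c| .
\]
An estimate $f=O(\delta^j)$ is meant uniformly over all connections on $\Gamma$. Our functions are bounded, so it is enough to prove such estimates for small $\delta$.

An \emph{extension} of a network is a network obtained by enlarging the graph, extending each $U^x$, and adding checks. A function of connections on the old graph is also a function on the new one, and the defect can only grow. \emph{Estimates therefore remain true in all later extensions.} We use this without further comment.

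A \emph{word} is a $G$-valued function $w=\pm\Hol_\gamma$, where $\gamma$ is a closed walk starting at $o$. Words form a group under pointwise multiplication. The \emph{reference value} of a function is its value at $U^x$, regarded as a function of $x$. A \emph{relator} is a word with reference value $1$.

Any map $g:K\to G$ is the reference value of a word in some extension. Indeed, attach a new cycle of length five at $o$, and put $g(x)$ on one of its edges and $1$ on the others. This creates no short cycle. We call this step \emph{adding a letter}.

\subsection{Replacing long walks by short cycles}

\begin{proposition}\label{prop:disc}
Let $w$ be a word of a network.
\begin{itemize}
\item[(a)] If $w$ is a relator, then $w=1+O(\delta)$ in some extension.
\item[(b)] If $\tr w$ has reference value $0$, then in some extension
\[
\tr w=\sum_c\pm\tau_c+O(\delta^2),
\]
where the sum is over a set of short cycles that each satisfy $\tau_c=O(\delta)$.
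\end{itemize}
\end{proposition}
\begin{proof}
Write $w=\pm g$, where $g=\Hol_\gamma$ and $\gamma=(a_0,\dots,a_L)$ with $a_0=a_L=o$. By going back and forth along an edge we may assume $L\ge4$. Indices are taken modulo $L$. In both cases the trace of $g^x:=g(U^x)$ is independent of $x$.

\emph{The disc.} Let $D$ be the planar graph formed by three concentric $L$-cycles $(b_j)$, $(b'_j)$, $(b''_j)$, a central vertex $b_*$, and the edges $b_jb'_j$, $b'_jb''_j$, $b''_jb_*$. If $L$ is even, delete one edge at $b_*$. This divides a disc with boundary $(b_j)$ into an odd number of triangles and quadrilaterals. Orient these faces like the boundary, and give them signs $\epsilon_c=\pm1$ with $\sum_c\epsilon_c=1$.

Choose a spanning tree $T$ of $D$ that contains the path $b_0\cdots b_{L-1}$. On a disc every integer $2$-cochain is a coboundary. So there are integers $\nu_{ab}=-\nu_{ba}$ on the edges whose sum around each face $c$ is $\epsilon_c$. After subtracting the coboundary of a function on the vertices, $\nu$ vanishes on $T$. Summing over the faces then gives $\nu_{b_{L-1}b_0}=1$.

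Glue $D$ to $\Gamma$ by sending $b_j$ to $a_j$ and the boundary edges to the edges of $\gamma$. The other vertices of $D$ are new. The resulting graph is simple, and each face of $D$ becomes a short cycle.

Let $R^x_{b_j}$ be the holonomy of $U^x$ along $(a_0,\dots,a_j)$ for $0\le j<L$, and let $R^x_b=1$ at the new vertices. On the edges of $D$ put
\begin{equation}\label{eq:refdisc}
U^x_{ab}=(R^x_a)^{-1}(g^x)^{\nu_{ab}}R^x_b .
\end{equation}
This agrees with the given values on the boundary. The reference holonomy of a closed walk in $D$ is conjugate to a fixed power of $g^x$, so its trace does not depend on $x$. For a face $c$ the exponent is $\epsilon_c$.

\emph{The new short cycles.} To see that we have a network, it remains to examine a short cycle with both old and new vertices. A new vertex has at most one old neighbour. So the new vertices on the cycle form a single arc of two or three vertices, whose ends lie in the ring $(b'_j)$. Only a vertex of this ring can be a new common neighbour of two vertices of the ring. Up to direction, the arc is therefore $b'_jb'_{j+1}$ or $b'_jb'_{j+1}b'_{j+2}$.

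In the first case the cycle is a face, since $a_j\ne a_{j+1}$. In the second case $a_j=a_{j+2}$, and the cycle has the same holonomy as the closed walk
\[
(b_j,b'_j,b'_{j+1},b'_{j+2},b_{j+2},b_{j+1},b_j)
\]
in $D$, whose last two steps cancel after gluing. Thus every new short cycle has constant reference trace.

\emph{Proof of (a).} Here $g^x=\sigma$ is a constant sign and $w=\sigma g$. Make each face a check with sign $\sigma$. The holonomy around the boundary of $D$ is a product of conjugates of the holonomies of the faces, each taken once. There is an odd number of faces, so $g=\sigma+O(\delta)$.

\emph{Proof of (b).} We do not make the faces into checks. For an arbitrary connection $U$, let $R_a$ be its holonomy along the path in $T$ from $b_0$ to $a$. Then $V_{ab}=R_aU_{ab}R_b^{-1}$ is a word for each edge $ab$ of $D$. Fix an orientation of each edge $e$ of $D$, and put $r_e=g^{-\nu_e}V_e$. By \eqref{eq:refdisc}, $r_e$ is a relator. On boundary edges $r_e=1$ for every $U$. The word $-g^2$ is also a relator.

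Apply (a) to all these relators. By \eqref{eq:quat} we get $|\tr g|=|g^2+1|=O(\delta)$ and
\[
V_e=g^{\nu_e}(1+\xi_e)+O(\delta^2),\qquad V_e^{-1}=(1-\xi_e)g^{-\nu_e}+O(\delta^2),
\]
where $\xi_e=\Im r_e=O(\delta)$ vanishes on boundary edges.

The holonomy of a face $c$ is conjugate to the product of the $V_e^{\pm1}$ around it. Expand this product, using that powers of $g$ commute and that the trace is cyclic. Since $\xi_e$ is imaginary, $\tr(g^{-1}\xi_e)=-\tr(g\xi_e)$. Hence
\[
\tau_c=\tr (g^{\epsilon_c})+\sum_{e\in c}[c:e]\tr(g^{\epsilon_c}\xi_e)+O(\delta^2)
=\tr g+\epsilon_c\sum_{e\in c}[c:e]\tr(g\xi_e)+O(\delta^2),
\]
where $[c:e]=\pm1$ is the direction in which $c$ traverses $e$. In particular $\tau_c=O(\delta)$. Now multiply by $\epsilon_c$ and sum over the faces. Each interior edge is traversed once in each direction, so $\sum_c\epsilon_c\tau_c=\tr g+O(\delta^2)$.
\end{proof}

\subsection{Polynomial relations between traces}

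Let $\cA$ be the $\QQ$-linear span of the functions $\tr w$, where $w$ is a word. By \eqref{eq:quat} it is a $\QQ$-algebra containing the constants. Let $\cJ\subset\cA$ be the $\QQ$-linear span of the functions
\[
\tr\bigl((r-1)v\bigr)=\tr(rv)-\tr v\qquad(r\text{ a relator},\ v\text{ a word}).
\]
This is an ideal, because $\tr((r-1)v)\tr w=\tr((r-1)vw)+\tr((r-1)vw^{-1})$. Both $\cA$ and $\cJ$ grow under extension. Elements of $\cJ$ have reference value $0$, and the next proposition is a converse. It is the step that needs rational coefficients.

\begin{proposition}\label{prop:ideal}
If $p\in\cA$ has reference value $0$, then $p\in\cJ$ after adding finitely many letters.
\end{proposition}
\begin{proof}
Write $\equiv$ for congruence modulo $\cJ$.

\emph{Equal traces.} Suppose that $\tr w$ and $\tr w'$ have the same reference value. Add a letter $s$ such that $w$ and $v=sw's^{-1}$ have the same reference value. Then $r=wv^{-1}$ is a relator, and
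\[
\tr w-\tr w'=\tr((r-1)v)\equiv0 .
\]
In particular, if $\tr w$ has reference value $0$, we may take $w'=-w$ and obtain $\tr w\equiv0$.

\emph{Averages.} Given words $w_1,w_2$, we find a word $w$ with $\tr w_1+\tr w_2\equiv2\tr w$. Add a letter $h$ whose reference value is a square root of that of $w_2^{-1}w_1$, and put $g=w_2h$. Then $gh^{-1}=w_2$, and $gh$ has the same reference value as $w_1$. Add a letter $h'$ such that, at every $U^x$, we have $\tr h'=\tr h$ and $\Im h'\perp\Im g$. Then $\tr(gh')$ and $\tr(gh'^{-1})$ have the same reference value. Three uses of the previous step, together with \eqref{eq:quat}, give
\[
\tr w_1+\tr w_2\equiv\tr g\,\tr h\equiv\tr g\,\tr h'=\tr(gh')+\tr(gh'^{-1})\equiv2\tr(gh').
\]

\emph{Conclusion.} Multiply $p$ by a positive integer and absorb signs into the words. We may then assume $p=\tr w_1+\dots+\tr w_M$, with repetitions allowed. A letter with reference trace $0$ has trace $\equiv0$ by the first step, so modulo $\cJ$ we may pad the sum until $M$ is a power of two. Repeated averaging gives $p\equiv M\tr w$ for a single word $w$. The reference value of $\tr w$ must be $0$, and so $p\equiv0$ by the first step.
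\end{proof}

\begin{proposition}\label{prop:key}
Let $p\in\cA$ have reference value $0$.
\begin{itemize}
\item[(a)] In some extension, $p=O(\delta)$.
\item[(b)] In some extension, $p=\sum_c\alpha_c\tau_c+O(\delta^2)$, where the $\alpha_c$ are constants and the sum is over short cycles that each satisfy $\tau_c=O(\delta)$.
\end{itemize}
\end{proposition}
\begin{proof}
By Proposition \ref{prop:ideal} and linearity we may assume $p=\tr((r-1)v)$ with $r$ a relator. By Proposition \ref{prop:disc}(a) we may assume $r=1+O(\delta)$. This proves (a).

The quaternion $v-v^{-1}$ is imaginary and has norm at most two, so it is a sum of two imaginary unit quaternions. Add letters $\ell_1,\ell_2$ with imaginary reference values such that
\[
\omega=v-v^{-1}-\ell_1-\ell_2
\]
has reference value $0$. Add also letters $f_1,\dots,f_4$ whose reference values form an orthonormal basis of $\HH$. The functions $\tr(f_if_j^{-1})$ for $i\neq j$, and the functions $\tr(\omega f_j^{-1})$, belong to $\cA$ and have reference value $0$. By (a) we can make them all $O(\delta)$. For small $\delta$ the Gram matrix of the $f_j$ is then close to the identity, and it follows that $\omega=O(\delta)$.

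By \eqref{eq:quat} we have $2v=\tr v+(v-v^{-1})$ and $\tr(r-1)=O(\delta^2)$. Therefore
\[
2p=\tr\bigl((r-1)(\ell_1+\ell_2)\bigr)+O(\delta^2)
=\tr(r\ell_1)-\tr\ell_1+\tr(r\ell_2)-\tr\ell_2+O(\delta^2).
\]
Each of the four traces on the right has reference value $0$. Applying Proposition \ref{prop:disc}(b) to them proves (b).
\end{proof}

\section{Proof of Theorem \ref{thm:real}}\label{sec:real}

\paragraph{The initial network}
The graph of the cuboctahedron is the line graph of the cube. Its only short cycles are its eight triangular faces and its six square faces, and every edge lies in one triangle and one square. Orient the faces coherently, and give seven of them the sign $+1$ and seven the sign $-1$. The signs add up to zero, so they form a coboundary on the sphere. That is, there are integers $\nu_{ab}=-\nu_{ba}$ whose sum around each face is its sign.

Take $d$ disjoint copies of this graph and join each to a new vertex $o$ by one edge. For $x\in K$ choose $g_i\in G$ with $\tr g_i=x_i$. Put $U^x_{ab}=g_i^{\nu_{ab}}$ on the $i$th copy, and $1$ on the joining edges. Every face of the $i$th copy has trace $x_i$. So this is a network, with no checks. The function
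\[
X_i=\frac12\Bigl(\sum_{\text{triangles $c$ of copy }i}\tau_c\ -\sum_{\text{squares $c$ of copy }i}\tau_c\Bigr)
\]
belongs to $\cA$ and has reference value $\frac12(8-6)x_i=x_i$.

\paragraph{Adding the certificate}
Take $H$, $\phi$ and $z(x)$ from Proposition \ref{prop:newton}. Add letters $w_1,\dots,w_k$ such that $z=(\tr w_1,\dots,\tr w_k)$ has reference value $z(x)$. The following elements of $\cA$ have reference value $0$:
\begin{enumerate}
\item the components of $H(z)$;
\item the differences $\tau_c-\tau_{c'}$, where $c,c'$ are faces of the same cuboctahedron;
\item the differences $\phi_i(z)-X_i$.
\end{enumerate}
Apply Proposition \ref{prop:key}(a) to the first two families and Proposition \ref{prop:key}(b) to the third. In the resulting network the first two families are $O(\delta)$, and there are functions
\[
F_i=X_i+\sum_c\alpha_{ic}\tau_c=\phi_i(z)+O(\delta^2),
\]
where each $c$ in the sum is a short cycle with $\tau_c=O(\delta)$. Since $z\in[-2,2]^k$, Proposition \ref{prop:newton} gives
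\begin{equation}\label{eq:unit}
\dist(F(U),K)=O(\delta(U)^2)\quad\text{for all connections }U,\qquad F(U^x)=x .
\end{equation}

\paragraph{The polynomials}
Let $E$ be the edge set of the final network, with an orientation chosen for each edge, and let $N=4|E|$. We now let $y=(U_e)_{e\in E}$ range over all of $\HH^E=\RR^N$, with the convention $U_{ba}=\overline{U_{ab}}$. The formula for $\tau_c$ defines a polynomial in $y$ whose degree is the length of $c$. So $F$ becomes a polynomial map of degree at most four.

The components of $q(y)$ are $|y|^2-|E|$, the polynomials $|U_e|^2-1$, and the real coordinates of
\[
U_{a_0a_1}U_{a_1a_2}-\sigma_cU_{a_0a_2}\qquad\text{or}\qquad U_{a_0a_1}U_{a_1a_2}-\sigma_cU_{a_0a_3}U_{a_3a_2}
\]
for each check $c=a_0a_1a_2$ or $c=a_0a_1a_2a_3$, respectively. On a connection, these quaternions have norm $|\Hol_c-\sigma_c|$. Property (i) holds by definition.

To prove (ii), put $\eta=|q(y)|$. On a bounded set we may assume $\eta\le1/2$. Write $U_e=(1+s_e)\hat U_e$ with $\hat U_e\in G$ and $1+s_e>0$. Then $s_e=O(\eta)$ and $\delta(\hat U)=O(\eta)$, and
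\[
\tau_c(y)=\tau_c(\hat U)\Bigl(1+\sum_{e\in c}s_e\Bigr)+O(\eta^2).
\]
If $\tau_c=O(\delta)$ on connections, this shows $\tau_c(y)=\tau_c(\hat U)+O(\eta^2)$. For an edge $e$ of the $i$th cuboctahedron, let $c(e)$ be the triangle and $c'(e)$ the square that contain it. Then
\[
X_i(y)-X_i(\hat U)=\frac12\sum_e s_e\bigl(\tau_{c(e)}(\hat U)-\tau_{c'(e)}(\hat U)\bigr)+O(\eta^2)=O(\eta^2).
\]
This cancellation is the reason for using the cuboctahedron. We conclude that $F(y)=F(\hat U)+O(\eta^2)$, and (ii) follows from \eqref{eq:unit}.

\paragraph{The measures}
Let $\mu_x$ be the law of a Haar random gauge transform of $U^x$. Gauge transformations preserve each $\tau_c$ and each condition $\Hol_c=\sigma_c$, so (iii) holds. By Proposition \ref{prop:hide}, a moment of $\mu_x$ of degree at most four is a constant, or a constant multiple of $\tau_c(U^x)$ for a short cycle $c$. It is affine in $x$ by the definition of a network. This is (iv). \qed

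\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The cones named in (a), (b) and (c) are proper and $\QQ$-semialgebraic. By Theorem \ref{thm:rigid}, each of these statements implies (d).

\medskip
\noindent\textbf{(d) implies (a).} Let $C\subset\RR^{d+1}$ be proper and $\QQ$-semialgebraic. Cones of dimension at most one are trivially retracts, so assume $d\ge1$. The interiors of $C$ and of its dual contain rational points. After a rational change of coordinates we therefore have
\[
C=\{(t,tx):t\ge0,\ x\in K\},
\]
where $K\subset[-1,1]^d$ is compact, convex and $\QQ$-semialgebraic, with $0$ in its interior. Take $N,q,F,\mu_x$ from Theorem \ref{thm:real}. Put $n=N+1$, and number the coordinates of $\CC^n$ from $0$ to $N$.

\emph{The map $\iota$.} Let $\mathcal M_n\subset\SEP(n,n)$ be the closed convex cone generated by the matrices $\psi\psi^\T\otimes\psi\psi^\T$ with $\psi\in\RR^n$. For $x\in K$ define
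\[
\rho(x)=\int\psi\psi^\T\otimes\psi\psi^\T\,d\mu_x(y)\in\mathcal M_n,\qquad\text{where }\psi=(1,y).
\]
By (iv), $\rho$ is affine. So there is a linear map $\iota$ with $\iota(1,x)=\rho(x)$ for $x\in K$, and $\iota(C)\subset\mathcal M_n$.

\emph{The map $\pi$.} Let $Q$ be the symmetric bilinear map, and $B$ the symmetric four-linear map, such that for $\psi=(t,y)\in\RR^n$ with $t\neq0$,
\[
Q(\psi,\psi)=t^2q(y/t),\qquad B(\psi,\psi,\psi,\psi)=t^4\bigl(1,F(y/t)\bigr).
\]
Extend both complex multilinearly. For $u,v\in\CC^n$ put
\[
p(u,v)=B(u,\bar u,v,\bar v),\qquad
\Delta(u,v)=|u\otimes v-v\otimes u|^2+|u\otimes\bar v-\bar v\otimes u|^2+|Q(u,v)|^2 .
\]
The symmetry of $B$ shows that $p(u,v)\in\RR^{d+1}$. Both $p$ and $\Delta$ are combinations of the monomials $u_i\bar u_jv_k\bar v_l$, so they are linear functions of $uu^\dagger\otimes vv^\dagger$. We claim that for some constant $\kappa$,
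\begin{equation}\label{eq:penalty}
\dist(p(u,v),C)\le\kappa\,\Delta(u,v)\qquad\text{for all }u,v\in\CC^n .
\end{equation}
Both sides scale in the same way when $u$ and $v$ are multiplied by complex numbers. By compactness it suffices to prove \eqref{eq:penalty} near each point of the product of the two projective spaces. This is clear where $\Delta>0$.

At a zero of $\Delta$, the vectors $u$, $v$ and $\bar v$ are proportional. So they are multiples of one real vector $\psi\ne0$, and $Q(\psi,\psi)=0$. By (i), $\psi_0\neq0$. Near this point we may therefore normalize $u_0=v_0=1$, with $u$ and $v$ bounded. The entries with index $(0,j)$ in the first two terms of $\Delta$ give
\[
|u-v|^2+|u-\bar v|^2\le\Delta .
\]
Now let $\psi=(1,y)$ be the real vector $(u+\bar u+v+\bar v)/4$. Each of $u,\bar u,v,\bar v$ differs from $\psi$ by $O(\sqrt\Delta)$, and the four differences add up to zero. Hence
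\[
q(y)=Q(u,v)+O(\sqrt\Delta)=O(\sqrt\Delta),\qquad p(u,v)=\bigl(1,F(y)\bigr)+O(\Delta).
\]
By (ii), the point $(1,F(y))$ is within $O(\Delta)$ of $C$. This proves \eqref{eq:penalty}.

The cone $C$ contains a closed ball of some radius $\varepsilon>0$ around $(1,0)$. Let $\pi$ be the linear map with
\[
\pi(uu^\dagger\otimes vv^\dagger)=p(u,v)+\frac{\kappa}{\varepsilon}\,\Delta(u,v)\cdot(1,0).
\]
By \eqref{eq:penalty} the right-hand side is a sum of two elements of $C$. Thus $\pi(\SEP(n,n))\subset C$.

If $y$ is in the support of $\mu_x$ and $\psi=(1,y)$, then (iii) gives $\Delta(\psi,\psi)=0$ and $p(\psi,\psi)=(1,x)$. So $\pi\iota(1,x)=(1,x)$ for all $x\in K$. These vectors span $\RR^{d+1}$, and hence $\pi\iota=\mathrm{id}$. This proves (a).

\medskip
\noindent\textbf{(d) implies (b) and (c).} Since $\iota(C)\subset\mathcal M_n\subset\SEP(n,n)$, the same maps show that $C$ is a retract of $\mathcal M_n$, regarded as a cone in its linear span. The dual cone $C^*$ also satisfies (d), so it is a retract of $\SEP(n,n)$ and of $\mathcal M_n$ for some $n$. Taking adjoints in \eqref{eq:retract}, we see that $C=C^{**}$ is a retract of the duals of these two cones. The dual of $\mathcal M_n$ is the cone of nonnegative quartic forms on $\RR^n$. The dual of $\SEP(n,n)$ is the cone of positive maps, where a map $\Phi$ corresponds to the functional $uu^\dagger\otimes vv^\dagger\mapsto v^\dagger\Phi(uu^\dagger)v$. \qed

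\begin{thebibliography}{HNW19}

\bibitem[ALP19]{ALP} G. Aubrun, L. Lami and C. Palazuelos. Universal entangleability of non-classical theories. arXiv:1910.04745, 2019.

\bibitem[AM23]{AM} G. Aubrun and A. M\"uller-Hermes. Annihilating entanglement between cones. \emph{Comm. Math. Phys.} 400, 2023.

\bibitem[Bel79]{Bel} G. V. Belyi. On Galois extensions of a maximal cyclotomic field. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 43, 1979.

\bibitem[BCR98]{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[BKT22]{BKT} M. Bodirsky, M. Kummer and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

\bibitem[ES79]{ES} E. G. Effros and E. St{\o}rmer. Positive projections and Jordan structure in operator algebras. \emph{Math. Scand.} 45, 1979.

\bibitem[Faw19]{Faw} H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. arXiv:1905.02575, 2019.

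\bibitem[GHR26]{GHR} S. Gharibian, C. Hecht and D. Rudolph. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033, 2026.

\bibitem[HNW19]{HNW} A. W. Harrow, A. Natarajan and X. Wu. Limitations of semidefinite programs for separable states and entangled games. \emph{Comm. Math. Phys.} 366, 2019.

\bibitem[HN09]{HN} J. W. Helton and J. Nie. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. \emph{SIAM J. Optim.} 20, 2009.

\bibitem[Hir64]{Hir} H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. \emph{Ann. of Math.} 79, 1964.

\bibitem[KM98]{KM} M. Kapovich and J. J. Millson. On representation varieties of Artin groups, projective arrangements and the fundamental groups of smooth complex algebraic varieties. \emph{Publ. Math. IH\'ES} 88, 1998.

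\bibitem[Kat50]{Kat} T. Kato. On the adiabatic theorem of quantum mechanics. \emph{J. Phys. Soc. Japan} 5, 1950.

\bibitem[Kil88]{Kil} J. Kilian. Founding cryptography on oblivious transfer. \emph{Proc. 20th ACM STOC}, 1988.

\bibitem[Kit03]{Kit} A. Yu. Kitaev. Fault-tolerant quantum computation by anyons. \emph{Ann. Physics} 303, 2003.

\bibitem[Mn\"e88]{Mne} N. E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. \emph{Lecture Notes in Math.} 1346, 1988.

\bibitem[MG23]{MG} M. P. M\"uller and A. J. P. Garner. Testing quantum theory by generalizing noncontextuality. \emph{Phys. Rev. X} 13, 041001, 2023.

\bibitem[Sch18]{Sch} C. Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.} 2, 2018.

\bibitem[VW01]{VW} K. G. H. Vollbrecht and R. F. Werner. Entanglement measures under symmetry. \emph{Phys. Rev. A} 64, 062307, 2001.

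\bibitem[Wil74]{Wil} K. G. Wilson. Confinement of quarks. \emph{Phys. Rev. D} 10, 1974.

\end{thebibliography}

\end{document}
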